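# How Fast Does Leveraging Converge? A 1/t Rate with an Uncomputable Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Krause and Singer proposed two leveraging algorithms, LLM and LLD, for a bounded non-convex margin loss, and showed that their loss values converge. We study how far this guarantee can be made quantitative. On every training set, both algorithms approach their limiting loss at rate $O(1/t)$, even if the weights diverge. For LLD this rate is not $o(1/t)$ on *any* training set on which the weights diverge. Our main lower bound shows that, for the sequential versions with a fixed noise parameter $\varepsilon$, no computable function of the training set bounds the constant in this rate. Indeed, it is undecidable whether the training error stays at least $\varepsilon/10$ forever or eventually falls below a prescribed small level. This holds for a fixed finite set of examples with rational features, where only the multiplicities of the examples vary.

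## 1. Introduction

We consider learning a linear classifier $\mathrm{sign}(\boldsymbol\lambda\cdot\mathbf x)$ from a sample $S=\{(\mathbf x_i,y_i)\}_{i=1}^m$, with $\mathbf x_i\in\mathbb R^n$ and $y_i\in\{-1,+1\}$. To limit the influence of mislabeled examples, Krause and Singer [11] replaced the convex loss of boosting by a bounded one. They gave two algorithms for it: LLM, which is based on EM, and LLD, which is based on a difference of convex functions. Both decrease the loss on every round, so the gap $r_t$ between the loss on round $t$ and its limit tends to zero. Their analysis gives no rate for $r_t$. Two obstacles stand in the way: the limit need not be the infimum, and the weights often escape to infinity.

In Sec. 3 we prove that $r_t=O(1/t)$ on every sample. This covers both algorithms, sequential or parallel, and LLM with an estimated noise rate. For LLD we also prove a dichotomy. Either the weights converge and the exponent is strictly better than one, or $\|\boldsymbol\lambda_t\|=\Theta(\ln t)$ and $0<\limsup t\,r_t<\infty$.

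In Secs. 4 and 5 we show that the constant cannot be made explicit. For either sequential algorithm and any fixed $\varepsilon\in(0,1/2)$, we construct samples on which the algorithm simulates a counter machine. The training error drops by a constant if and only if the machine halts. So no computable stopping rule guarantees a loss close to the limit, and the limit itself cannot be approximated. In contrast, for rational data and rational $\varepsilon$, the *global infimum* of the loss is computable by Tarski's decision procedure, after substituting $u_j=e^{\lambda_j}$. Predicting the result of the local search is thus strictly harder than global minimization.

The closest earlier results concern convex losses, for which boosting converges to the infimum [6]. Mukherjee, Rudin and Schapire [18] proved a tight $C/t$ rate for AdaBoost and showed that $C$ can be exponential in $m$. Telgarsky [20] obtained this rate for a family that includes the logistic loss. Logarithmic growth of the weights is known for logistic regression [19, 9]. For non-convex objectives, rates are usually derived from the Łojasiewicz inequality near a cluster point of the iterates [1, 4, 10], and here such a point need not exist. Mei et al. verified gradient inequalities directly for tabular softmax policies, obtaining a $\Theta(1/t)$ rate [14], and for realizable sigmoid regression [15]. Our gradient inequality needs no assumption on the data. Its proof applies the classical method of differentiating along a definable curve (see [12]) in the coordinates $e^{\lambda_j}$.

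Learning dynamics are known to be able to compute. Online gradient descent simulates polynomial-space computation [5], and continuous-time replicator dynamics are Turing complete [2]. Optimizers can also be uncomputable as functions of real-valued inputs [13]. None of these results concerns the limiting value of a monotone descent method on a finite rational sample. We borrow from hybrid systems the encoding of counters by variables with piecewise-constant rates [3], for which perturbation-tolerant variants are also known [8].

## 2. The Leveraging Algorithms

### 2.1. The Loss and the Updates

Let $M_{ij}=y_ix_{ij}$, and assume that $M$ has no zero column. The margins are $z_i=[M\boldsymbol\lambda]_i$, and $\mathrm{err}(\boldsymbol\lambda)$ is the fraction of examples with $z_i\le0$. For $\varepsilon\in(0,1/2)$ put $\kappa=e^{-\mu}=\varepsilon/(1-\varepsilon)$ and
$$\phi(z)=\ln(1+e^{-z})-\ln(1+\kappa e^{-z}),\qquad L(\boldsymbol\lambda)=\frac1m\sum_i\phi(z_i).$$
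Then $L\ge\phi(0)\,\mathrm{err}$. Write
$$w(z)=-\phi'(z)=\frac{(1-\kappa)e^z}{(1+e^z)(\kappa+e^z)},\qquad G_j=-\frac{\partial L}{\partial\lambda_j}=\frac1m\sum_iM_{ij}w(z_i).$$
Direct calculation gives $0<w<1$, $|(\ln w)'|\le1$, $w(0)=(1-2\varepsilon)/2$ and $w'(0)=-(1-2\varepsilon)^2/4$. On $z\ge0$ the function $w$ is decreasing, and
$$\tfrac14(1-\kappa)e^{-z}\le w(z)\le(1-\kappa)e^{-z},\qquad w(-z)\le w(z)/\kappa.\tag{1}$$

Both algorithms start at $\boldsymbol\lambda_1=0$. They use a fixed finite set of templates $\mathcal A\subset\mathbb R^n_+$ such that each coordinate is positive in some template. Ties are broken arbitrarily.

**LLD** requires $\sum_{i,j}a_jM_{ij}^2\le2$ for every template $\mathbf a$. It picks the template maximizing $\sum_ja_jG_j^2$ and adds $ma_jG_j$ to each $\lambda_j$.

**LLM** requires $\sum_ja_j|M_{ij}|\le1$ for every $\mathbf a$ and $i$. Let $q_i=1/(1+e^{z_i})$ and $\alpha_i=1/(1+e^{z_i+\mu})$. Two sums $W_j^+,W_j^-$ are formed for each feature. Example $i$ contributes $|M_{ij}|(1-\alpha_i)q_i$ to the one indexed by the sign of $M_{ij}$, and $|M_{ij}|\alpha_i(1-q_i)$ to the other. LLM picks the template maximizing $\sum_ja_j\big(\sqrt{W_j^+}-\sqrt{W_j^-}\big)^2$ and adds $\frac12a_j\ln(W_j^+/W_j^-)$ to each $\lambda_j$. Optionally, it also replaces $\varepsilon$ by $\frac1m\sum_i\alpha_i$. From the definitions,
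$$W_j^+-W_j^-=mG_j,\qquad W_j^++W_j^-=mH_j,\quad\text{where } H_j=\frac{\sum_i|M_{ij}|w(z_i)}{m(1-2\varepsilon)}.\tag{2}$$

For instances in $[-1,1]^n$, the *sequential* versions use the templates $\{\mathbf e_j\}$ for LLM and $\{\mathbf e_j/m\}$ for LLD. The latter is equivalent to using unit templates after dividing the instances by $\sqrt m$.

### 2.2. Progress on a Single Round

When $\varepsilon$ is fixed, the objective is $f=L$. When $\varepsilon$ is estimated, the objective is the average negative log-likelihood $f=L-\ln(1-\varepsilon)$, viewed as a function of $(\boldsymbol\lambda,\mu)\in\mathbb R^{n+1}$. Let $f_t$ and $\nabla f_t$ be its value and gradient on round $t$.

**Lemma 2.1:** *There is $c_0>0$, depending on $M$ and $\mathcal A$, such that both algorithms satisfy*
$$f_t-f_{t+1}\ge c_0\|\nabla f_t\|^2,\tag{3}$$
*and LLD also satisfies*
$$f_t-f_{t+1}\ge c_0\|\boldsymbol\lambda_{t+1}-\boldsymbol\lambda_t\|^2.\tag{4}$$

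**Proof:** For LLD, Corollary 3.2 of [11] states that $mL$ decreases by at least $\frac12\sum_ja_j(mG_j)^2$. This gives (4) because the templates are bounded. It gives (3) because the template is chosen greedily and every coordinate is covered.

For LLM, the log-likelihood increases by at least as much as the EM auxiliary function. That function is the sum of a term in $\boldsymbol\lambda$ and a term in $\varepsilon$. By Eq. (10) of [11], the first term increases by at least $\sum_ja_j\big(\sqrt{W_j^+}-\sqrt{W_j^-}\big)^2$. Moreover,
$$\Big(\sqrt{W_j^+}-\sqrt{W_j^-}\Big)^2\ge\frac{(mG_j)^2}{2\sum_i|M_{ij}|}.$$
If $\varepsilon$ is updated, the second term increases by $m\,\mathrm{KL}(\varepsilon_{t+1}\|\varepsilon_t)\ge2m(\varepsilon_{t+1}-\varepsilon_t)^2$. Since $\partial f/\partial\mu=\varepsilon_{t+1}-\varepsilon_t$, Eq. (3) follows. ∎

As $f\ge0$, the limit $f_\infty$ exists. We set $r_t=f_t-f_\infty$.

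## 3. Convergence Analysis

### 3.1. A Gradient Inequality at Infinity

Call a set or function *definable* if it is first-order definable, with real parameters, in the real field expanded by all power functions $u\mapsto u^a$ ($u>0$, $a\in\mathbb R$). This structure is o-minimal and polynomially bounded [16]. We use the following standard consequences [7].

- Derivatives and infima of definable functions are definable.
- A definable family of nonempty sets has a definable choice function.
- A positive definable function $g$ on a half-line is eventually $C^1$, and $g(s)\sim Cs^\rho$ as $s\to\infty$ for some $C>0$ and $\rho\in\mathbb R$. Also, $sg'(s)/g(s)\to\rho$.

We also use the Łojasiewicz inequality (see [1]). If $f$ is analytic near $\boldsymbol\lambda^\circ$, then $\|\nabla f\|\ge C|f-f(\boldsymbol\lambda^\circ)|^\vartheta$ near $\boldsymbol\lambda^\circ$, for some $C>0$ and $\vartheta\in(0,1)$.

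**Lemma 3.1:** *Let $f:\mathbb R^d\to\mathbb R$ be analytic, and let $\mathbf u\mapsto\exp f(\ln u_1,\dots,\ln u_d)$ be definable. For every $f^*\in\mathbb R$ there is $\gamma\in(0,1/2)$ such that, at every $\boldsymbol\lambda$ with $0<r:=f(\boldsymbol\lambda)-f^*\le\gamma$,*

*(a) $\|\nabla f\|\ge\gamma r$, and*

*(b) $\|\nabla f\|\ge r^{1-\gamma}$ or $\|\boldsymbol\lambda\|\ge\gamma\ln(1/r)$.*

**Proof:** Both claims survive a decrease of $\gamma$, so we prove them separately. Put $\Psi=e^r-1$, so that $r\le\Psi\le2r$ for $0\le r\le1$. Both $\Psi$ and $\nabla f$ are definable functions of $\mathbf u=(e^{\lambda_j})_j$.

Suppose that (a) fails for every $\gamma$. Then for each $s\ge1$ there is a point with $0<\Psi\le1/s$ and $\|\nabla f\|\le\Psi/s$. Choose such points $\mathbf u(s)$ definably. Along this curve, $s\Psi'/\Psi$ tends to a limit that is at most $-1$, and each $su_j'/u_j$ tends to a finite limit. But the chain rule gives
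$$\frac{s\Psi'}{\Psi}=\frac{1+\Psi}{\Psi}\sum_j\frac{\partial f}{\partial\lambda_j}\cdot\frac{su_j'}{u_j}=O(1/s),$$
a contradiction.

For (b), define for $s\ge1$
$$g(s)=\inf\Big(\{1\}\cup\{\Psi:\ \Psi>0,\ \ \mathbf u\in[1/s,s]^d,\ \ \|\nabla f\|\le s\Psi\}\Big).$$
If $g(s)=0$, a sequence of these points would converge to a point where $f=f^*$, contradicting the Łojasiewicz inequality there. So $g$ is positive and definable, and there is $C\ge2$ with $g(s)>s^{-C}$ for all large $s$.

Given a point with small $r>0$, take $s=\Psi^{-1/C}$. Then $\Psi<g(s)$, so the point violates one of the constraints. That is, $\|\boldsymbol\lambda\|_\infty>\frac1C\ln(1/\Psi)$ or $\|\nabla f\|>\Psi^{1-1/C}$. This gives (b) for all sufficiently small $\gamma$. ∎

The lemma applies to our objectives. Indeed, $e^{z_i}=\prod_ju_j^{M_{ij}}$, while $e^{\phi(z)}=(1+e^z)/(\kappa+e^z)$ and $1/(1-\varepsilon)=1+\kappa$.

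### 3.2. Upper and Lower Bounds on the Rate

**Theorem 3.2:** *For every sample and every template set as in Sec. 2.1, LLD and LLM satisfy $r_t=O(1/t)$. For LLM, $\varepsilon$ may be fixed or estimated.*

**Proof:** We may assume that $r_t>0$ for all $t$. For large $t$, Eq. (3) and Lemma 3.1(a) with $f^*=f_\infty$ give $r_t-r_{t+1}\ge c_0\gamma^2r_t^2$. Hence $1/r_{t+1}-1/r_t\ge c_0\gamma^2$. ∎

**Theorem 3.3:** *Every run of LLD satisfies exactly one of the following.*

1. *The weights converge to a stationary point, and $r_t=O(t^{-p})$ for some $p>1$.*
2. *$\|\boldsymbol\lambda_t\|=\Theta(\ln t)$ and $0<\limsup_t t\,r_t<\infty$.*

**Proof:** If some $r_t$ is zero, then (3) and (4) give the first case. Otherwise, consider only rounds with $r_t\le\gamma$, and call a round *steep* if $\|\nabla f_t\|\ge r_t^{1-\gamma}$. On a steep round, the geometric mean of (3) and (4), together with concavity of $r^\gamma$, gives
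$$\|\boldsymbol\lambda_{t+1}-\boldsymbol\lambda_t\|\le\frac{r_t-r_{t+1}}{c_0r_t^{1-\gamma}}\le\frac{r_t^\gamma-r_{t+1}^\gamma}{c_0\gamma}.$$
So the total length $\Lambda$ of the steep steps is finite.

Suppose that all but finitely many rounds are steep. Then the weights converge, and the limit is stationary by (3). Also $r_t-r_{t+1}\ge c_0r_t^{2-2\gamma}$ for large $t$. By convexity, $r_t^{-(1-2\gamma)}$ then grows by at least $c_0(1-2\gamma)$ per round. This is the first case, with $p=1/(1-2\gamma)$.

Otherwise, given $t$, let $s\ge t$ be the next round that is not steep. Lemma 3.1(b) and Theorem 3.2 give
$$\|\boldsymbol\lambda_t\|\ge\|\boldsymbol\lambda_s\|-\Lambda\ge\gamma\ln(1/r_t)-\Lambda\ge\gamma\ln t-O(1).\tag{5}$$
By (4) and Cauchy–Schwarz, the steps of rounds $2^l,\dots,2^{l+1}-1$ have total length at most $\sqrt{2^lr_{2^l}/c_0}=O(1)$. Hence $\|\boldsymbol\lambda_t\|=O(\ln t)$. If $t\,r_t$ tended to zero, the same estimate would give $\|\boldsymbol\lambda_t\|=o(\ln t)$, contradicting (5). ∎

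The second case must occur whenever some $\mathbf v$ has $M\mathbf v\ge0$ and $M\mathbf v\ne0$, since $L$ then has no stationary point. In text classification, one word that appears in only one class is enough. The dichotomy does not extend to LLM, whose loss converges geometrically on a sample of one example. We will see, however, that the exponent one is also attained by sequential LLM.

## 4. A Pouring Model of Computation

We now turn to the constant in Theorem 3.2. A two-counter machine has three kinds of instructions: increment a counter; test a counter, decrementing it if it is positive and branching on the outcome; and halt. There is a fixed machine $\mathcal M$ for which halting from the counters $(k,0)$ is undecidable [17]. We first translate $\mathcal M$ into a form that tolerates imprecise timing.

A *pouring program* has a vector $\mathbf y=(U,Y_1,Y_2,B)$ of real registers and a finite set of modes. Mode $q$ has a rate vector $\boldsymbol\rho_q\in\{-2,\dots,2\}^4$, and it *drains* register $a$ if $\rho_{q,a}<0$. Each drained register determines a successor mode. A *sloppy run* is a finite or infinite sequence of moves of two kinds.

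- **Stay.** Add $\ell\boldsymbol\rho_q$ to $\mathbf y$, for some *duration* $\ell\in(0,1/2]$. This is allowed only if all drained registers are at least $-3$.
- **Exit through a drained register $a$.** Go to its successor mode, and change each register by at most $1$. This is allowed only if $y_a\le3$.

We represent the counter value $n_i$ by $Y_i\approx(2n_i+1)U$. The program is built from *trips* of two modes, which fill and then empty the bucket $B$. Rates not listed are zero.

| Trip | First mode | Exit | Second mode | Ideal effect |
|---|---|---|---|---|
| double $R$ | $R:-1,\ B:+1$ | $R$ | $B:-1,\ R:+2$ | $R\leftarrow2R$ |
| increment $i$ | $U:-1,\ B:+1,\ Y_i:+2$ | $U$ | $B:-1,\ U:+1$ | $Y_i\leftarrow Y_i+2U$ |
| test $i$ | $U:-1,\ B:+1,\ Y_i:-2$ | $U$ | $B:-1,\ U:+1$ | $Y_i\leftarrow Y_i-2U$ |
| | | $Y_i$ | $B:-1,\ U:+1,\ Y_i:+2$ | none |

Each increment or test of $\mathcal M$ is replaced by its trip, followed by trips that double $U$, $Y_1$ and $Y_2$. Every instruction and branch has its own copies of these modes. In a test, an exit through $Y_i$ selects the zero branch. The halt instruction becomes a *halting mode* with zero rates.

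**Lemma 4.1:** *Let $K\ge6000(k+1)$. Suppose that a sloppy run starts in the initial mode $q_0$, with $\mathbf y$ within $3$ of $K\ln2\cdot(1,2k+1,1,0)$ in each coordinate. Then the run follows the instructions executed by $\mathcal M$ from $(k,0)$, and no register ever falls below $-5$. Moreover, the first exit occurs only after total duration at least $K/10$.*

**Proof:** Consider a trip that starts with $|B|\le5$ and with the other registers at least $100$. A register that is drained from above $3$ stays at least $-4$ until the mode ends. If the exit is through that register, its value lies in $[-4,3]$ just before the exit.

Let $s^*$ be the starting value of the register through which the first mode exits, divided by the magnitude of its rate. The duration of the first mode is within $4$ of $s^*$. The bucket is then within $10$ of $s^*$, so the duration of the second mode is within $14$ of $s^*$. The trip therefore ends with $|B|\le5$, and it has its ideal effect up to an error of $2\cdot4+2\cdot14+2=38$ in each other register. No register falls below $-5$. An instruction consists of four trips and doubles each error at most once, so its total error is below $300$.

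After $l$ instructions, let $U_l$ be the value of $U$ and let $D_l=\max_i|Y_i-(2n_i+1)U_l|$. We show by induction that the branches are correct and that
$$2^{-l}U_l\ge3800(k+1),\qquad 2^{-l}D_l\le1900(k+1).\tag{6}$$
These bounds hold for $l=0$. They imply $D_l\le U_l/2$, and they keep $U,Y_1,Y_2$ above $100$ at the start of each of the next four trips.

In the first mode of a test, after duration $s$, the drained registers equal $U_l-s$ and $Y_i-2s$, and both are at least $-4$. There are two cases.

- If $n_i=0$, then $Y_i\le3U_l/2$, so $U_l-s\ge U_l/4-2>3$. Only an exit through $Y_i$ is possible.
- If $n_i\ge1$, then $Y_i\ge5U_l/2$, so $Y_i-2s\ge U_l/2-8>3$. Only an exit through $U$ is possible.

So the branch is correct. The new counters are at most $k+l+1$, and hence
$$U_{l+1}\ge2U_l-300,\qquad D_{l+1}\le2D_l+600(k+l+2).$$
We have $U_0\ge4100(k+1)$ and $D_0\le6(k+1)$. Summing the recursions gives $2^{-l-1}U_{l+1}\ge U_0-300$ and $2^{-l-1}D_{l+1}\le6(k+1)+600(k+3)$, which proves (6) for $l+1$. Finally, the first mode lasts at least $U_0/4-2\ge K/10$. ∎

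## 5. No Computable Rate

**Theorem 5.1:** *Fix $\varepsilon\in(0,1/2)$, $\eta>0$, and either sequential LLD or sequential LLM with $\varepsilon$ held fixed. There are a finite set $Z$ of labeled rational points in some cube $[-1,1]^n$, and a computable sequence of samples $S_0,S_1,\dots$ made of copies of points of $Z$, such that the following hold on $S_k$ under any tie-breaking.*

1. *If $\mathcal M$ does not halt from $(k,0)$, then $\mathrm{err}(\boldsymbol\lambda_t)\ge\varepsilon/10$ for all $t$.*
2. *If it halts after $T$ instructions, then $\mathrm{err}(\boldsymbol\lambda_t)\ge\varepsilon/10$ for $t\le T$. However, $\mathrm{err}(\boldsymbol\lambda_t)\le\eta$ for all large $t$, and $f_\infty\le\eta\phi(0)$.*
3. *In both cases $r_t=\Theta(1/t)$.*

The registers will be differences of margins that tend to infinity. The current mode will be stored as a small imbalance on a pair of contradictory examples. The greedy rule removes this imbalance, and in doing so passes it to the next pair. Since the steps shrink to zero, any residue left behind would eventually swamp the imbalance. We therefore offer each feature in many variants, among which the greedy rule selects one that erases residues.

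### 5.1. The Sample

We may assume that $\eta\le1/20$ is rational. Let $N$ be a large integer, and put
$$\tau=N^{-2},\qquad b=N^{-5},\qquad\nu=N^{-9}.$$
Add unreachable non-halting modes with zero rates until there are exactly $N^2$ modes. A *cell* is a pair $(q,i)$ of a mode $q$ and a *layer* $i\in\mathbb Z_3$.

**Features.** There is one feature for each cell $(q,i)$, each action of $q$ (stay, or exit through a drained register), and each $\boldsymbol\sigma\in\{\pm1\}^{N^2}$. Let $q'$ be the mode that results from the action. We say that the feature *leaves* $(q,i)$, *enters* $(q',i+1)$ and *cleans* layer $i+2$. Its control vector is
$$\mathbf v_j=\mathbf e_{(q',i+1)}-\mathbf e_{(q,i)}-\tau\sum_p\sigma_p\mathbf e_{(p,i+2)}.$$
One further *start* feature enters $(q_0,0)$. Its control vector is $\mathbf e_{(q_0,0)}+\tau\sum_p(\mathbf e_{(p,1)}+\mathbf e_{(p,2)})$. Every control vector has $\|\mathbf v_j\|_1=3$.

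**Memory examples.** For each cell, take the instance whose $j$th coordinate is $h$ times that cell's entry in $\mathbf v_j$. Include it with both labels, each in proportion $\pi_0=\eta/(6N^2)$. These examples make up a fraction $\eta$ of the sample. Their margins are the entries of $\pm h\mathbf X$, where $\mathbf X=\sum_j\lambda_j\mathbf v_j$.

Put $c=1$ for LLD and $c=1/(3\pi_0h)$ for LLM. Choose a rational $h>0$ such that
$$\theta:=c\,\pi_0h^2(1-2\varepsilon)^2/2\in[N^{-4},2N^{-4}].$$
For large $N$ we have $h\le1$ in both cases.

**Other examples.** There are seven more examples, all with label $+1$: a *pacer*, an *escort*, a *victim*, and one *sensor* for each register $a$. Their coordinates are $\beta$ times the entries below, where $\beta>0$ is a small rational.

| Feature | Pacer | Escort | Victim | Sensor $a$ |
|---|---|---|---|---|
| start | $1+N^{-4}/2$ | $2$ | $-2$ | $1$ |
| stay in a non-halting mode $q$ | $1$ | $2$ | $-2$ | $1+\rho_{q,a}/2$ |
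| exit $q$ through $a'$ | $1-b$ | $2$ | $-2$ | $1+\rho_{q,a}/2+\mathbf 1[a=a']$ |
| stay in the halting mode | $1$ | $1$ | $3$ | $1$ |

The escort has proportion $1/2$. The victim has a fixed rational proportion in $[\varepsilon/10,\kappa/10]$. Sensor $a$ has proportion $\pi_a=b\,2^{-K_a}$, where
$$(K_a)_a=K\cdot(1,2k+1,1,0),\qquad K=6000N(k+1).$$
The pacer has the remaining proportion $\pi_P\in[0.3,0.5]$. Clearing denominators gives $S_k$.

We first choose $N$ large and then $\beta$ small, both independently of $k$. In Sec. 5.2 the constants in $O(\cdot)$ are absolute.

### 5.2. Analysis of the Simulation

The *force* of an example is its proportion times $w$ of its margin. Let $P,E,V,F_a$ be the forces of the pacer, the escort, the victim and the sensors. Let $\Omega_j$ be the sum of these seven forces, weighted by the table entries of feature $j$. From the margins $z_P$ and $z_a$ of the pacer and the sensors, define the registers
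$$y_a=z_a-z_P+\ln(b\pi_P/\pi_a).$$
The *current cell* is the cell entered by the last chosen feature. Put $g=P+E+3V$ if its mode is the halting mode. Otherwise, and on round 1, put $g=P+2E-2V$.

Call a round *$\nu$-greedy* if it picks a feature $j$ with $|G_j|\ge(1-\nu)\max_l|G_l|$ and adds to $\lambda_j$ a step $\delta$ with $|\delta-cG_j|\le\nu c|G_j|$. The *age* of a layer at the beginning of round $t$ is $t-t'$, where $t'$ is the last round that cleaned it. Round 1 counts as cleaning all layers.

**Lemma 5.2:** *Every round is $\nu$-greedy, with step $\delta=c\beta g(1+O(\theta))>0$. Round 1 picks the start feature, and each later round picks a feature that leaves the current cell. From round 2 on, the modes and registers form a sloppy run as in Lemma 4.1, and*
$$\mathbf X=c\beta g\,(\mathbf e_{\rm cur}+\boldsymbol\xi),\tag{7}$$
*where the entries of $\boldsymbol\xi$ on a layer of age $A$ have magnitude at most $2\tau+A\tau/3$.*

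**Proof:** We use induction on the round. The layers are cleaned cyclically, so the induction hypothesis gives $A\le3$ and $\|\boldsymbol\xi\|_\infty\le3\tau$.

*Forces.* All earlier steps were positive. So the pacer, escort and sensor margins are nonnegative, and the escort margin $z_E$ is at least $z_P$. Thus $E\le2P$, and (1) gives
$$\tfrac14be^{-y_a}\le F_a/P\le4be^{-y_a}.\tag{8}$$
We have $y_a\ge-5$, by definition on round 1 and by Lemma 4.1 afterwards. Hence $F_a=O(bP)$.

Until a feature from the last row of the table is used, the victim's margin is $-z_E$, so $V\le E/5$ by (1). Before halting we therefore have $P\le g\le5P$ and $P+E+3V\le g$.

The difference $z_E-z_P$ never decreases, and it exceeds $K/10\ge N$ after the first mode. So in the halting mode $E\le8e^{-N}P\le bP$, while $P\le g$ and $V\le g/3$.

In both situations the table gives
$$-\tfrac23g\le\Omega_j\le\big(1+\theta/2+O(b)\big)g\quad\text{for all }j.\tag{9}$$
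The term $\theta/2$ is needed only for the start feature. A feature that leaves the current cell has $\Omega_j=(1+O(b))g$.

*The round is $\nu$-greedy.* This is immediate for LLD. For LLM, note that $g\le5$. By (7), or because $\mathbf X=0$ on round 1, letting $\beta\to0$ gives $\mathbf X\to0$, $G_j\to0$ and $H_j\to3\pi_0h=1/c$, uniformly in the round and in $k$. By (2), the criterion and the step of LLM are
$$\frac{mG_j^2}{H_j+\sqrt{H_j^2-G_j^2}}\qquad\text{and}\qquad\operatorname{artanh}(G_j/H_j).$$
So the round is $\nu$-greedy when $\beta$ is small.

*The chosen feature.* Define the score $\Gamma_j=G_j/(\beta g)$. On round 1 we have $\Gamma_j=\Omega_j/g$. The start feature scores at least $1+N^{-4}/10$, and all others have $|\Gamma_j|\le1+O(b)$. So the start feature is chosen, with $\delta=c\beta g(1+O(\theta))$. Since $|\ln\pi_P|<2$ and $\beta$ is small, the registers then satisfy the hypothesis of Lemma 4.1.

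On a later round, the memory examples contribute $-(\theta/c)\,\mathbf v_j\cdot\mathbf X$ to $G_j$, up to a remainder of second order in $\mathbf X$. For small $\beta$, Eq. (7) thus gives
$$\Gamma_j=\Omega_j/g-\theta\,\mathbf v_j\cdot(\mathbf e_{\rm cur}+\boldsymbol\xi)+O(\nu).\tag{10}$$
Here $|\mathbf v_j\cdot\boldsymbol\xi|\le9\tau$ and $\theta\tau=O(b/N)$. A feature that leaves the current cell has $-\mathbf v_j\cdot\mathbf e_{\rm cur}=1$, so it scores $1+\theta+O(b)$. Any other feature has $-\mathbf v_j\cdot\mathbf e_{\rm cur}\le\tau$, so by (9) its score lies between $-2/3-O(\theta)$ and $1+\theta/2+O(b)$. Since $b\le\theta/N$, the chosen feature leaves the current cell. Its score is within $O(\nu)$ of the largest score, and $\delta=c\beta g(1+O(\theta))$.

*The move is allowed.* Among the features that leave the current cell, compare a stay with an exit through $a$ that has the same $\boldsymbol\sigma$. By (10),
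$$\Gamma_{\rm exit}-\Gamma_{\rm stay}=(F_a-bP)/g+O(b/N).$$
Exits exist only before halting, when $g\le5P$. If the exit is chosen, then $F_a\ge bP/2$, so $y_a\le\ln8<3$ by (8). If the stay is chosen, then every drained register has $F_a\le2bP$, so $y_a\ge-\ln8>-3$.

A stay adds exactly $(\beta\delta/2)\boldsymbol\rho_q$ to $\mathbf y$. An exit changes each register by at most $3\beta\delta$. For small $\beta$, these are moves of a sloppy run.

*The residues remain small.* Since $|(\ln w)'|\le1$, each of the seven forces changes by a factor $1+O(\beta\delta)$. So does $g$, because $P+2E+2V\le6g$ before halting. On entering the halting mode, the change in the definition of $g$ contributes one further factor $1+O(b)$. For small $\beta$, both factors are $1+O(\theta)$.

After round 1, Eq. (7) therefore holds with $\|\boldsymbol\xi\|_\infty\le\tau+O(\theta)$. On a later round, adding $\delta\mathbf v_j$ to $\mathbf X$ has three effects in (7). It moves $\mathbf e_{\rm cur}$ to the entered cell, it subtracts $\tau\boldsymbol\sigma$ from $\boldsymbol\xi$ on the cleaned layer, and it perturbs every entry of $\boldsymbol\xi$ by $O(\theta)$, which is at most $\tau/3$.

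It remains to show that $|\xi_p-\tau\sigma_p|\le2\tau$ on the cleaned layer. This is clear if $|\xi_p|\le\tau$. If $|\xi_p|>\tau$, then $\sigma_p=\mathrm{sign}(\xi_p)$. Otherwise, by (10), flipping $\sigma_p$ would raise the score by at least $2\theta\tau^2-O(\nu)\ge N^{-8}$, which is more than a $\nu$-greedy choice permits. As $|\xi_p|\le3\tau$, the bound follows. ∎

### 5.3. Consequences

**Proof of Theorem 5.1:** The steps have infinite sum. Otherwise $z_P$ would be bounded, and the steps $\delta\ge c\beta P/2$ would be bounded away from zero. Since the registers are bounded below, the run cannot stay forever in a mode that drains a register. By Lemmas 4.1 and 5.2, it enters the halting mode if and only if $\mathcal M$ halts. It spends at least one round on each instruction.

Until the run enters the halting mode, the victim's margin is nonpositive, so the error is at least $\varepsilon/10$. In the halting mode, the margins of all seven non-memory examples tend to $+\infty$. Then $g\to0$, and $\mathbf X\to0$ by (7). So the loss tends to $\eta\phi(0)$, and eventually only memory examples are misclassified. This proves the first two claims.

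For the third claim, on all rounds but at most one we have $g_{t+1}\ge g_t(1-O(c\beta^2g_t))$. Hence $1/g_t=O(t)$. As $\|\nabla f_t\|\ge\beta g_t/2$, summing (3) from round $t$ onward gives $r_t=\Omega(1/t)$. Theorem 3.2 gives the upper bound. ∎

**Corollary 5.3:** *Fix $\varepsilon\in(0,1/2)$ and either sequential algorithm, with $\varepsilon$ held fixed. Even for samples $S$ made of copies of points from one fixed finite rational set:*

1. *No algorithm approximates $f_\infty$ to within $\phi(0)\varepsilon/50$.*
2. *No computable function $t(S)$ guarantees $r_{t(S)}<\phi(0)\varepsilon/20$. In particular, $\sup_tt\,r_t$ is always finite but has no computable upper bound.*

**Proof:** Apply Theorem 5.1 with $\eta=\varepsilon/20$. On $S_k$, the limit $f_\infty$ is at most $\phi(0)\varepsilon/20$ if $\mathcal M$ halts, and at least $\phi(0)\varepsilon/10$ otherwise. This proves the first claim.

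Suppose that $t(S)$ exists and that $\mathcal M$ halts from $(k,0)$. On round $t(S_k)$ the loss is below $\phi(0)\varepsilon/10$, so the error is below $\varepsilon/10$. Hence $\mathcal M$ halts within $t(S_k)$ instructions, and halting would be decidable. ∎

The simulation does not rely on exact selection or exact step sizes. Its proof uses only that each round is $\nu$-greedy, so it tolerates adversarial relative errors of a fixed small size in both. It does use real-valued features and a very large, though fixed, dimension. We do not know whether Corollary 5.3 holds for binary features, for the parallel updates, or when $\varepsilon$ is estimated. The upper bound of Theorem 3.2 covers all of these cases.
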